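# MULTICOMMODITY FACILITY LOCATION WITH METRIC INCREMENTAL COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multicommodity facility location with linear costs, a facility has a fixed opening cost and an incremental cost for each of the $k$ commodities it may produce. The approximability of this problem is logarithmic in $k$. We ask what happens when the incremental costs, like the distances, obey the triangle inequality. We give a polynomial-time $(\ln\ln k+O(1))$-approximation algorithm. We also show that a ratio of $(1-\varepsilon)\ln\ln k$ is impossible unless NP has randomized quasi-polynomial-time algorithms, even if both metrics are lines. More generally, if the incremental costs obey the triangle inequality up to a factor $\Delta\le k$, then under the same assumption the threshold is $(1+o(1))\ln\max\{\Delta,\ln k\}$. Finally, for $\Delta=1$ we obtain a constant ratio when any technology can be built at any site, at a fixed cost that is the sum of a site cost and a technology cost.

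**Key words.** facility location, approximation algorithm, LP rounding, hardness of approximation

**AMS subject classifications.** 68W25, 90C27, 68Q17

## 1. Introduction.

A firm that makes several products must decide where to put its plants and what to make in each. Two kinds of proximity enter this decision. A plant should be near its customers, and its equipment should be near what its products require. An assembly line designed for one pickup truck is cheaply adapted to a similar truck, and expensively adapted to a small car.

The *uncapacitated facility location* (UFL) problem models the first kind of proximity. It asks for a set of facilities minimizing the opening costs plus the distances from the clients to their nearest open facilities. In the *multicommodity facility location* (MCFL) problem of Ravi and Sinha [18], each client asks for one of $k$ commodities. Facility $i$ costs $f_i^0$ to open, plus an incremental cost $f_i^s$ for each commodity $s$ that it produces. Ravi and Sinha gave a $(\log k+4)$-approximation algorithm and an $\Omega(\log k)$ hardness result, and asked which restrictions on the facility costs allow a constant ratio.

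In their hard instances, every incremental cost is zero or infinite. Two commodities can then be interchangeable at one plant and infinitely different at another. In this paper, we rule this out by modeling the second kind of proximity. Each plant and each commodity is a point in a metric space of technologies, and $f_i^s$ is the distance between the two.

The resulting problem contains metric UFL twice. With a single commodity, it is UFL in the geographic metric. With all clients and facilities at a single location, it is UFL in the technology metric, and the commodities act as the clients. In particular, the set-cover obstruction of [18] disappears. Is the combination of two metric UFL problems as easy as either one, as hard as set cover, or neither?

Metric UFL itself is well understood. Shmoys, Tardos, and Aardal [21] obtained the first constant ratio, using the filtering technique of Lin and Vitter [14]. The lower bound of about 1.463 due to Guha and Khuller [11] has recently been matched; see [16] and Hajiaghayi, Mahdian, and Mirrokni [12].

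For several commodities, Shmoys, Swamy, and Levi [20] gave a 6-approximation when the facilities can be ordered so that all incremental costs increase together. Svitkina and Tardos [22] gave a constant ratio for a hierarchical cost function common to all facilities. For a common submodular function and $n$ clients, Abbasi et al. [1] obtained a ratio of $O(\log\log n)$, also allowing facility-dependent additive or multiplicative constants. Elmachtoub, Natura, and Neuwohner [8] proved a matching lower bound. Nonmetric and online versions of MCFL are studied in [10] and [5].

None of these restrictions covers metric incremental costs, under which different plants are good at different things. Chakrabarty, Conroy, and Sarkar [6] study clustering under several metrics, but there a point may use a different center in each metric. Here a single facility must be suitable in both. To our knowledge, the best ratio previously available for our problem is the $\log k+4$ of [18].

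**1.1. Our results and paper outline.** We call the incremental costs *$\Delta$-metric* if they obey the triangle inequality up to a factor $\Delta\ge1$. Section 2 gives a deterministic polynomial-time algorithm with ratio
$$\lceil\ln\max\{\Delta,\ \log_2k+3\}\rceil+25 .$$
For metric incremental costs, this improves the known ratio exponentially, to $\ln\ln k+O(1)$.

In section 3, we let the firm choose the site and the technology of each plant independently, paying a fixed cost for each. For metric incremental costs we then obtain a 25-approximation. This supplies a new restriction of the kind requested in [18].

In section 4, we show that the first algorithm is optimal, including its leading constant, for every $1\le\Delta(k)\le k$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. Under this assumption, violating the triangle inequality by a factor of up to $\ln k$ does not change the leading term of the threshold. Beyond that point the threshold grows as $\ln\Delta$, and it meets the bound of Ravi and Sinha at $\Delta=k$.

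## 2. MCFL with metric incremental costs.

**2.1. Model.** We use the notation of [18]. The clients $D$ and the facilities $F$ lie in a metric space with distances $c$, and may share locations. The set of commodities is $S$, with $|S|=k$, and client $j$ demands commodity $d_j$. Opening facility $i$ to produce the commodities $\sigma\subseteq S$ costs $f_i^0+\sum_{s\in\sigma}f_i^s$. Each client must be assigned to an open facility that produces its commodity, at a service cost equal to their distance. We minimize the sum of all fixed, incremental, and service costs. All data are nonnegative rationals.

The incremental costs are *$\Delta$-metric*, for $\Delta\ge1$, if
$$f_i^s\le\Delta\,\bigl(f_i^{s'}+f_{i'}^{s'}+f_{i'}^s\bigr)\qquad\forall i,i'\in F,\ \forall s,s'\in S. \tag{2.1}$$
We say *metric* when $\Delta=1$. Distances in any metric on $F\cup S$ satisfy (2.1) with $\Delta=1$, and squared distances satisfy it with $\Delta=3$. The service costs satisfy the analogous inequality $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$, which we use freely.

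**2.2. Overview of the algorithm.** The algorithm of [18] chooses representatives separately for each commodity. A facility can be useful to $k$ of them, and this causes its logarithmic loss. We add a second round of selection, in which a representative may follow a *leader* that demands a different commodity. This is affordable when the two pay similar incremental costs. Only $O(\log k)$ scales of incremental cost matter to any one facility, so the loss falls to about $\ln\ln k$. Figure 2.1 summarizes the steps.

| | Algorithm Metric-MCFL |
|---|---|
| Given: | An MCFL instance with $\Delta$-metric incremental costs. |
| Returns: | Open facilities, their commodities, and an assignment of the clients. |
| 1: | Solve the linear relaxation (2.2). |
| 2: | Filter by distance, select representatives, and filter by incremental cost (section 2.4). |
| 3: | Group the representatives by scale, and select leaders in each group (section 2.5). |
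| 4: | Choose a set $Q$ of facilities by minimizing conditional expectations of (2.4). |
| 5: | Open $Q$ and the required backup facilities, and assign the clients (section 2.6). |

FIG. 2.1. *Algorithm Metric-MCFL.*

**2.3. LP formulation.** We start from the relaxation of [18]:
$$
\begin{aligned}
\min\ &\sum_{i,j}c_{ij}x_{ij}+\sum_{i}\sum_{s\in S}f_i^sy_i^s+\sum_if_i^0y_i^0\\
\text{s.t. }&\sum_ix_{ij}=1\quad\forall j,\qquad 0\le x_{ij}\le y_i^{d_j}\quad\forall i,j,\qquad 0\le y_i^s\le y_i^0\quad\forall i,s.
\end{aligned}\tag{2.2}
$$
Let $(x,y)$ be an optimal solution. Denote the three terms of its objective by $Z_{\rm ser}$, $Z_{\rm inc}$, and $Z_{\rm fix}$. Their sum $z^*$ is a lower bound on the optimum.

**2.4. Filtering and selection of representatives.** Fix $0<\theta<1/2$. For each client $j$, put
$$r_j=\frac1\theta\sum_ic_{ij}x_{ij},\qquad B_j=\{i:c_{ij}\le r_j\}.$$
Thus $\sum_{j\in D}r_j=Z_{\rm ser}/\theta$.

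As in [18], scan the clients of each commodity in nondecreasing order of $r_j$. If $B_j$ meets $B_{j'}$ for a representative $j'$ already chosen for that commodity, then $j'$ represents $j$. Otherwise $j$ becomes a representative and represents itself. Let $R$ be the set of all representatives.

We now filter a second time. For $j\in R$, put
$$t_j=\frac1\theta\sum_{i\in B_j}f_i^{d_j}x_{ij},\qquad A_j=\{i\in B_j:f_i^{d_j}\le t_j\}.$$
Finally, let $\bar y_i=y_i^0/(1-2\theta)$ and $w=\sum_if_i^0\bar y_i=Z_{\rm fix}/(1-2\theta)$.

**LEMMA 2.1.** *The following hold:*

(i) $\sum_{i\in A_j}\bar y_i\ge1$ *for all* $j\in R$;

(ii) $\sum_{j\in R}t_j\le Z_{\rm inc}/\theta$;

(iii) *each facility lies in at most $k$ of the sets* $A_j$;

(iv) *if $j$ represents $j'$, then $r_j\le r_{j'}$, and $c_{ij'}\le c_{ij}+2r_{j'}$ for every facility $i$.*

*Proof.* By Markov's inequality, the variables $x_{ij}$ sum to at most $\theta$ outside $B_j$, and to at most $\theta$ on $B_j\setminus A_j$. Since $y_i^0\ge x_{ij}$, this gives (i).

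The representatives of one commodity have disjoint sets $B_j$, which gives (iii). Together with $x_{ij}\le y_i^{d_j}$, it also gives (ii).

For (iv), use the order of the scan and apply the triangle inequality through a facility in $B_j\cap B_{j'}$. ∎

**2.5. Selection of leaders.** For $j\in R$, let $\mu_j=\min_{i\in A_j}f_i^0$. A facility attaining this minimum is the *backup* of $j$. By Lemma 2.1(i),
$$\mu_j\le\sum_{i\in A_j}f_i^0\bar y_i,$$
so Lemma 2.1(iii) gives $\sum_{j\in R}\mu_j\le kw$.

The *scale* $\rho_j$ of $j$ is $\max\{t_j,\mu_j/k\}$ rounded up to a power of two. Throughout, such powers may have negative exponents, and zero is rounded to zero. We have
$$\sum_{j\in R}\rho_j\le 2Z_{\rm inc}/\theta+2w. \tag{2.3}$$

Call $j$ *independent* if $\mu_j\le\rho_j$. Such a representative can afford its own backup. Group the other representatives by scale, ignoring their commodities, and scan each group in nondecreasing order of $r_j$. If $A_j$ meets $A_e$ for a leader $e$ already chosen in the group, then $j$ follows $e$. Otherwise $j$ becomes a leader and follows itself. Let $E$ be the set of leaders, and put $\Lambda=\log_2k+3$.

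**LEMMA 2.2.** $\sum_{e\in E}\mu_e\le\Lambda w$.

*Proof.* Fix a facility $i$, and consider the leaders $e$ with $i\in A_e$. Their scales are distinct powers of two, and each satisfies
$$\rho_e<\mu_e\le\min\{f_i^0,\ k\rho_e\}.$$
At most $\log_2k+1$ of these scales lie between $f_i^0/k$ and $f_i^0$, and each such leader has $\mu_e\le f_i^0$. For the leaders with $\rho_e\le f_i^0/k$, the bounds $k\rho_e$ sum to at most $2f_i^0$. Hence $\sum_{e:i\in A_e}\mu_e\le\Lambda f_i^0$.

By Lemma 2.1(i),
$$\sum_{e\in E}\mu_e\le\sum_i\bar y_i\sum_{e:i\in A_e}\mu_e\le\Lambda w.\qquad∎$$

**2.6. Constructing the integer solution.** Given $Q\subseteq F$, call $j\in R$ *missed* if $A_j\cap Q=\emptyset$. Open the facilities in $Q$, the backups of the missed leaders, and the backups of the missed independent representatives.

If $A_j$ now contains an open facility, assign $j$ to it. Otherwise $j$ follows a leader $e$, and we assign $j$ to an open facility in $A_e$. In both cases, install $d_j$ at the chosen facility. Every other client is assigned to the facility of its representative. Define
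$$\Phi(Q)=\sum_{i\in Q}f_i^0+\sum_{e\in E\text{ missed}}\mu_e+\sum_{j\in R}\rho_j+3\Delta\sum_{j\in R\text{ missed}}\rho_j. \tag{2.4}$$

**LEMMA 2.3.** *This solution is feasible. Its service cost is at most $5Z_{\rm ser}/\theta$, and its fixed and incremental costs total at most $\Phi(Q)$.*

*Proof.* For every leader or independent representative $j$, the set $A_j$ contains an open facility. Hence the assignment is well defined. It is feasible because a client and its representative demand the same commodity.

Suppose $j\in R$ is assigned to $i$. If $i\in A_j$, then $c_{ij}\le r_j$ and $f_i^{d_j}\le\rho_j$. Otherwise $j$ is missed, and $i\in A_e$ for its leader $e$. Choose $i'\in A_j\cap A_e$. Since $r_e\le r_j$ and $\rho_e=\rho_j$,
$$c_{ij}\le c_{ie}+c_{i'e}+c_{i'j}\le3r_j,\qquad f_i^{d_j}\le\Delta\bigl(f_i^{d_e}+f_{i'}^{d_e}+f_{i'}^{d_j}\bigr)\le3\Delta\rho_j.$$
By Lemma 2.1(iv), every client $j'$ therefore travels at most $5r_{j'}$.

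The first two terms of (2.4) pay for $Q$ and for the backups of the leaders. The last two pay for the incremental costs and for the backups of the independent representatives, since each such backup costs $\mu_j\le\rho_j$. ∎

**2.7. Bounding the cost of the solution.** It remains to choose $Q$. We sample from the fractional solution so that the expensive alternatives are rarely needed. Abbasi et al. [1] use sampling for a similar purpose.

**THEOREM 2.4.** *Let $\lambda=\lceil\ln\max\{\Delta,\log_2k+3\}\rceil$. For MCFL with $\Delta$-metric incremental costs, Algorithm Metric-MCFL runs in deterministic polynomial time and returns a solution of cost at most $(\lambda+25)z^*$.*

*Proof.* Put each facility $i$ in $Q$ independently with probability $\min\{1,\lambda\bar y_i\}$. By Lemma 2.1(i), each representative is missed with probability at most $e^{-\lambda}\le\min\{1/\Delta,1/\Lambda\}$. Lemma 2.2 and (2.3) give
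$$\mathbb E[\Phi(Q)]\le\lambda w+w+4\sum_{j\in R}\rho_j\le(\lambda+9)w+8Z_{\rm inc}/\theta.$$
Conditional expectations of $\Phi$ are explicit sums of products. We can therefore decide the facilities one at a time and obtain a set $Q$ meeting this bound.

By Lemma 2.3, the total cost is at most
$$\frac5\theta Z_{\rm ser}+\frac8\theta Z_{\rm inc}+\frac{\lambda+9}{1-2\theta}Z_{\rm fix}.$$
Taking $\theta=8/(\lambda+25)$ makes every coefficient at most $\lambda+25$. ∎

## 3. Free choice of technology.

So far, each candidate facility has come with a prescribed technology. Suppose instead that we are given a set $U$ of sites and a set $T$ of technologies, and may build any technology at any site. Formally, $F=U\times T$, and facility $i=(u,\tau)$ has
$$c_{ij}=c_{uj},\qquad f_i^s=f_\tau^s,\qquad f_i^0=\alpha_u+\beta_\tau,$$
where $\alpha_u,\beta_\tau\ge0$ and the incremental costs are metric. Several facilities may be built at one site, each paying its full fixed cost. We call this problem *separable MCFL*. When $|T|=1$, it is the case of location-independent incremental costs treated in [20].

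The new freedom lets us take the site that suits one representative and the technology that suits another. We will see that this pair serves a whole chain of representatives between the two. The chains come from the crossing order familiar from axis-parallel rectangles (see, e.g., [17]). We find them by a minimum-cost flow, a device used for priority $k$-center by Bajpai et al. [4].

**3.1. Selection of leaders.** Carry out sections 2.3 and 2.4. Each set $A_j$ is now a product $U_j\times T_j$, where
$$U_j=\{u:c_{uj}\le r_j\},\qquad T_j=\{\tau:f_\tau^{d_j}\le t_j\}.$$
Round $r_j$ and $t_j$ up to powers of two, obtaining $\hat r_j$ and $\hat t_j$.

Scan all of $R$ in lexicographic order of $(\hat r_j,\hat t_j)$. Representative $j$ follows an earlier leader $e$ if $A_e\cap A_j\ne\emptyset$ and $\hat t_e\le\hat t_j$. If there is no such leader, $j$ becomes a leader and follows itself. Whenever $j$ follows $e$, we thus have $\hat r_e\le\hat r_j$ and $\hat t_e\le\hat t_j$.

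**PROPOSITION 3.1.** *If leader $e$ is chosen before leader $e'$ and $A_e\cap A_{e'}\ne\emptyset$, then $\hat r_e\le\hat r_{e'}/2$ and $\hat t_{e'}\le\hat t_e/2$.*

*Proof.* Since $e'$ did not follow $e$, we have $\hat t_{e'}<\hat t_e$. The lexicographic order then forces $\hat r_e<\hat r_{e'}$. All four numbers are powers of two or zero. ∎

**3.2. Interpretation as a flow.** Form an acyclic network on the leaders, with an arc of cost zero from $e$ to $e'$ for each pair in Proposition 3.1. Add an arc from a source to each leader $e$, of cost $\min_{u\in U_e}\alpha_u$. Add an arc from each leader $e$ to a sink, of cost $\min_{\tau\in T_e}\beta_\tau$.

**LEMMA 3.2.** *In polynomial time, we can find source–sink paths of total cost at most $w$ that together visit every leader.*

*Proof.* Consider flows in which at least one unit passes through each leader. For a facility $i=(u,\tau)$, take the leaders $e$ with $i\in A_e$, in the order in which they were chosen. If there are any, they form a source–sink path of cost at most $\alpha_u+\beta_\tau$. Send $\bar y_i$ units along this path.

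By Lemma 2.1(i), the resulting flow is feasible, and it costs at most $w$. After splitting each leader into an arc with lower bound one, this is a minimum-cost flow problem with integer bounds. Compute an integer optimum and decompose it into paths. ∎

**3.3. Bounding the cost of the solution.**

**THEOREM 3.3.** *Separable MCFL with metric incremental costs has a deterministic polynomial-time 25-approximation algorithm.*

*Proof.* For each path $e_1,\dots,e_p$ from Lemma 3.2, open the facility $(u,\tau)$, where $u$ is a cheapest site in $U_{e_1}$ and $\tau$ is a cheapest technology in $T_{e_p}$. The fixed costs total at most $w$.

We claim that $c_{ue_h}\le3\hat r_{e_h}$ for all $h$. This is clear for $h=1$. The sets $U_{e_h}$ and $U_{e_{h+1}}$ intersect, so induction and Proposition 3.1 give
$$c_{ue_{h+1}}\le3\hat r_{e_h}+\hat r_{e_h}+\hat r_{e_{h+1}}\le3\hat r_{e_{h+1}}.$$
The same induction, run backward from $e_p$ and using (2.1), shows that $f_\tau^{d_{e_h}}\le3\hat t_{e_h}$ for all $h$.

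Assign each representative $j$ to the facility $(u,\tau)$ of a path through its leader $e$, and install $d_j$ there. Since $A_e$ meets $A_j$,
$$c_{uj}\le4\hat r_e+\hat r_j\le10r_j,\qquad f_\tau^{d_j}\le4\hat t_e+\hat t_j\le10t_j.$$
Assign every other client to the facility of its representative. By Lemma 2.1, the total cost is at most
$$\frac{12}\theta Z_{\rm ser}+\frac{10}\theta Z_{\rm inc}+\frac1{1-2\theta}Z_{\rm fix}.$$
For $\theta=12/25$, this is at most $25z^*$. ∎

## 4. Hardness of approximation.

We now return to prescribed technologies. We first obtain a set-cover instance with gap about $q$, and then encode it in two ways. The main encoding uses metric incremental costs and about $e^q$ scales, which match the scales of section 2.5. The other uses a single location and violates the triangle inequality by a factor of about $e^q$.

**4.1. The set-cover instance.** We use the following standard consequence of the PCP theorem [3] and parallel repetition [19], applied to the regular clause–variable game of Feige [9].

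For $0<\eta<1/2$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(\log(1/\eta))}$ into a *label cover* instance. It consists of a simple bipartite graph on $V_1\cup V_2$, regular on each side, alphabets $\Sigma_1$ and $\Sigma_2$, and a surjection $\pi_e:\Sigma_1\to\Sigma_2$ for each edge $e$. The degrees and alphabet sizes are $\eta^{-O(1)}$. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$ fraction of them.

The next lemma is a version of the reductions of Lund and Yannakakis [15] and Feige [9]. We include a proof because we need this particular quantitative form. For an integer $q\ge5$, define the convex decreasing function
$$\psi(t)=e^{-t-4}-e^{-q-4}.$$
Note that $\psi(q-1)\ge e^{-q-4}$.

**LEMMA 4.1.** *From a 3SAT formula of size $\nu$, we can construct an indexed family of $ab$ sets, each of size $N/a$, whose union has $N$ elements. Here $a\le\nu^{O(\ln q)}$ and $b\le q^{O(1)}$, and both $N$ and the running time are at most $\exp(q^{O(1)}\ln\nu)$. Moreover:*

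(i) *if the formula is satisfiable, then $a$ of the sets partition the elements;*

(ii) *otherwise, any $ta$ of the sets leave at least $\psi(t)N$ elements uncovered.*

*Proof.* Take $\eta=1/(4q^9)$, $a=|V_1|$, and $b=|\Sigma_1|$. A *block* is a vertex $v\in V_2$ with a sequence of $q$ edges $e_h=(u_h,v)$, $1\le h\le q$, where repetitions are allowed. An element is a block together with a function $\chi:\Sigma_2\to\{1,\dots,q\}$. For $u\in V_1$ and $\gamma\in\Sigma_1$, the set $W(u,\gamma)$ contains this element if
$$u_h=u\quad\text{and}\quad\chi(\pi_{e_h}(\gamma))=h\qquad\text{for some }h.$$

For a uniformly random element, each $h$ satisfies this condition with probability $1/(aq)$. Since the graph is simple, two values of $h$ cannot both satisfy it. Each set therefore has size $N/a$. Surjectivity of the maps $\pi_e$ puts every element in some set.

Given a labeling that satisfies all edges, take the set corresponding to the label of each $u\in V_1$. An element is covered exactly once, namely through the index $h$ that $\chi$ assigns to the label of $v$. This proves (i).

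For (ii), we may assume $t\le q$. Let $\Gamma(u)$ be the list of labels $\gamma$ for which $W(u,\gamma)$ is chosen. For a random block, put
$$P_h=\pi_{e_h}(\Gamma(u_h)),\qquad Y=\sum_h|\Gamma(u_h)|.$$
Then $\mathbb E[Y]=qt$, so $\Pr[Y>2q^3]\le1/(2q)$.

Label each $u$ with a random member of its list. Label each $v$ by choosing a random edge $e'=(u',v)$ and projecting a fresh random member of $\Gamma(u')$. Empty lists give arbitrary labels. For any $h\ne h'$, the edges $e_h$ and $e_{h'}$ are independent given $v$. Hence the expected fraction of satisfied edges is at least
$$(2q^3)^{-2}\,\Pr[Y\le2q^3,\ P_h\cap P_{h'}\ne\emptyset].$$
This fraction is at most $\eta$. The event $G$ that the sets $P_h$ are pairwise disjoint therefore has probability at least
$$1-\frac1{2q}-\binom q2\,4q^6\eta\ \ge\ 1-\frac1q.$$
In particular, $\mathbb E[Y\mid G]\le q^2t/(q-1)$.

In a block satisfying $G$, an element is uncovered precisely when $\chi$ avoids the value $h$ on $P_h$ for every $h$. These elements form a fraction at least $(1-1/q)^Y$ of the block. By Jensen's inequality, the overall uncovered fraction is at least
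$$\Bigl(1-\frac1q\Bigr)^{1+q^2t/(q-1)}\ge\exp\Bigl(-\frac1{q-1}-\frac{q^2t}{(q-1)^2}\Bigr)\ge e^{-t-4}.$$
The last step uses $t\le q$ and $q\ge5$. ∎

**4.2. Spreading the instance over many scales.** Metric costs cannot express an arbitrary set system directly. We therefore replace each set by many *tokens*, which visit its elements one scale at a time.

The layered structure, and the proof by exposing one layer at a time, follow the lower bound of Pach and Tardos [17] for $\varepsilon$-nets of rectangles, which matches the upper bound of Aronov, Ezra, and Sharir [2]. Elbassioni, Gajjala, and Ray [7] have used those examples in hardness proofs for geometric stabbing. Here we must preserve the planted cover of Lemma 4.1(i), and we must use only $e^{q+o(q)}$ layers.

Identify the elements with $\mathbb Z_N$, and let $L=\lceil be^{q+4}\rceil$. A *position* is a vector $\mathbf p\in\mathbb Z_N^L$, and its *value* is $p_1+\dots+p_L\bmod N$. A *line in direction $\ell$* is obtained by fixing every coordinate except the $\ell$th. Each line contains exactly one position of each value.

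For every set $W$ in the family, place one token of type $W$ at each position whose value lies in $W$. There are $bN^L$ tokens. We name each by its type and starting position.

Now perform $L$ rounds. In round $\ell$, for each line in direction $\ell$ and each type $W$, permute the tokens of type $W$ on that line uniformly at random. All these permutations are independent. After every round, each position with value in $W$ still holds exactly one token of type $W$.

A *checkpoint* is a pair $(\ell,\mathbf p)$ with $1\le\ell\le L$. A token *visits* this checkpoint if it occupies $\mathbf p$ after round $\ell$. Every checkpoint is visited by some token.

**LEMMA 4.2.** *If the formula is satisfiable, some $N^L$ tokens together visit all checkpoints. Otherwise, except with probability $(2/e)^{bN^L}$, no set of at most $(q-1)N^L$ tokens does so.*

*Proof.* In the first case, take all tokens whose types belong to the partition in Lemma 4.1(i).

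In the second case, fix a set $Q$ of at most $(q-1)N^L$ tokens, and condition on the rounds before round $\ell$. Consider a line $g$ in direction $\ell$. Let $n_g$ be the number of tokens of $Q$ on it, and let $\kappa_W$ be the fraction of its tokens of type $W$ that belong to $Q$. Then $\sum_W\kappa_W=an_g/N$.

After round $\ell$, the position of value $z$ on $g$ holds no token of $Q$ with probability $\prod_{W\ni z}(1-\kappa_W)$. This is also the probability that $z$ is uncovered when each set $W$ is chosen independently with probability $\kappa_W$. By Lemma 4.1(ii) and convexity, the expected number of such *vacant* positions on $g$ is at least $N\psi(n_g/N)$. Summing over the $N^{L-1}$ lines and using convexity again, the expected number of vacant positions is at least
$$N^L\psi(|Q|/N^L)\ge N^Le^{-q-4}.$$

We next use four facts about negative association [13].

- A uniformly random permutation of a fixed vector is negatively associated.
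- A union of independent negatively associated families is negatively associated.
- Nondecreasing functions of disjoint parts of such a family are negatively associated.
- The probability that negatively associated indicators all vanish is at most the product of their probabilities of vanishing.

Let $\xi_{W,\mathbf p}$ indicate that the token of type $W$ at $\mathbf p$ after round $\ell$ is outside $Q$. The first two facts show that these variables are negatively associated. The indicator that $\mathbf p$ is vacant is $\prod_W\xi_{W,\mathbf p}$, where $W$ ranges over the sets containing the value of $\mathbf p$. By the last two facts, the conditional probability that no position is vacant is at most $\exp(-N^Le^{-q-4})$.

Multiplying over the $L$ rounds, $Q$ visits all checkpoints with probability at most $\exp(-bN^L)$. There are at most $2^{bN^L}$ choices of $Q$. ∎

**4.3. Encoding in two lines.** Round $\ell$ changes only coordinate $\ell$. Hence a token that starts at $\mathbf u$ and ends at $\mathbf v$ visits $(\ell,\mathbf p)$ if and only if
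$$(v_1,\dots,v_\ell)=(p_1,\dots,p_\ell)\quad\text{and}\quad(u_L,\dots,u_{\ell+1})=(p_L,\dots,p_{\ell+1}). \tag{4.1}$$
We test the first condition by geography and the second by technology.

Let $M=4qLN$, and regard coordinates as integers in $\{0,\dots,N-1\}$. Write $[\mathbf p]=\sum_hp_hM^{-h}$, and let $\mathbf p^{\rm rev}$ be $\mathbf p$ in reverse order. Since $M\ge2N$, for $0\le h\le L$ we have
$$\bigl|[\mathbf p]-[\mathbf p']\bigr|\ \begin{cases}\le NM^{-h-1}&\text{if the first }h\text{ coordinates agree},\\ \ge M^{-h}/2&\text{otherwise.}\end{cases} \tag{4.2}$$

A token that starts at $\mathbf u$ and ends at $\mathbf v$ becomes a facility of fixed cost one, with location $2M^{-L}[\mathbf v]$ and technology $2[\mathbf u^{\rm rev}]$.

Each checkpoint $(\ell,\mathbf p)$ receives $M^{L-\ell}$ commodities of its own, all with technology $2[\mathbf p^{\rm rev}]$. Each of these commodities is demanded by $M^{2\ell}$ clients, all at location $2M^{-L}[\mathbf p]$.

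Service costs are distances between locations, and incremental costs are distances between technologies. There are at most $L(NM)^L$ commodities and at most $L(NM^2)^L$ clients.

**LEMMA 4.3.** *If the formula is satisfiable, this instance has a solution of cost at most $(1+1/q)N^L$. Otherwise, except with probability $(2/e)^{bN^L}$, every solution costs more than $(q-1)N^L$.*

*Proof.* Let $s$ be a commodity of checkpoint $(\ell,\mathbf p)$, and let $j$ be one of its clients. Serving all clients of $s$ from facility $i$ costs $f_i^s+M^{2\ell}c_{ij}$. By (4.1) and (4.2), if token $i$ visits the checkpoint, then each of these two terms is at most $2NM^{\ell-L-1}$. If it does not, then one of them is at least $M^{\ell-L}$.

A visiting token can thus serve all commodities of the checkpoint at total cost at most $4N/M=1/(qL)$. There are $LN^L$ checkpoints, so Lemma 4.2 gives the first claim.

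For the second claim, consider a solution with open facilities $Q$. We may assume that all clients of a commodity use the same facility, since they share a location. Each checkpoint not visited by $Q$ then contributes at least $M^{L-\ell}M^{\ell-L}=1$ to the incremental and service costs.

Add to $Q$ one visiting token for each such checkpoint. The resulting set visits all checkpoints, and its size is at most the cost of the solution. Lemma 4.2 completes the proof. ∎

**4.4. Encoding at one location.** When $\Delta$ is large, the familiar idea of Guha and Khuller [11] suffices: a set charges little for its own elements and more for the others.

Sample $K=\lceil abe^{q+4}\rceil$ elements of the system in Lemma 4.1, uniformly and independently. Each sample becomes a commodity with one client, and each set becomes a facility of fixed cost one. All service costs are zero. The incremental cost is $\delta=a/(qK)$ if the set contains the sample, and one otherwise.

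**LEMMA 4.4.** *These incremental costs are $(1/\delta)$-metric, and $1/\delta\le e^qq^{O(1)}$. If the formula is satisfiable, some solution costs at most $(1+1/q)a$. Otherwise, except with probability $(2/e)^{ab}$, every solution costs more than $(q-1)a$.*

*Proof.* The first assertion holds because all incremental costs lie in $[\delta,1]$ and $b\le q^{O(1)}$. In the satisfiable case, opening the partition costs $a+K\delta=(1+1/q)a$.

In the other case, a fixed collection of at most $(q-1)a$ sets covers all samples with probability at most $(1-e^{-q-4})^K\le e^{-ab}$. There are at most $2^{ab}$ collections. Finally, any solution yields a cover of the samples whose size is at most its cost: take the open sets, and add one set for each sample they leave uncovered. ∎

**4.5. The approximation threshold.**

**THEOREM 4.5.** *Fix $0<\varepsilon<1$ and an integer-valued function $\Delta(k)$, computable in time polynomial in $k$, with $1\le\Delta(k)\le k$. Suppose a randomized polynomial-time algorithm achieves the ratio*
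$$(1-\varepsilon)\ln\max\{\Delta(k),\ln k\}$$
*with probability at least $2/3$, for all sufficiently large $k$, on all instances with $k$ commodities and $\Delta(k)$-metric incremental costs. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*

*This holds even if all fixed costs equal one. For $\Delta\equiv1$, it holds even if, in addition, both metrics are lines.*

*Proof.* Given a formula of sufficiently large size $\nu$, put
$$C=\lceil4/\varepsilon\rceil,\qquad k=2^{\lceil\log_2\nu\rceil^C},\qquad H=\max\{\Delta(k),\ln k\}.$$
Choose an integer $q$ within one of $(1-\varepsilon/2)\ln H$. Then $q$ tends to infinity with $\nu$, and $q\le\ln k$. Lemma 4.1 therefore takes quasi-polynomial time. Also,
$$e^qq^{O(1)}\le H^{1-\varepsilon/2+o(1)}.$$

Suppose first that $H=\ln k$, and use the instance of section 4.3. We have $L\le e^qq^{O(1)}$ and $\ln(NM)\le q^{O(1)}\ln\nu$. Hence
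$$\ln\bigl(L(NM)^L\bigr)\le e^qq^{O(1)}\ln\nu\le(\ln k)^{1-\varepsilon/2+1/C+o(1)}\le\ln k.$$
The instance thus has at most $k$ commodities, and its size is polynomial in $k$.

Suppose instead that $H=\Delta(k)$, and use the instance of section 4.4. Its incremental costs are $\Delta(k)$-metric, because $1/\delta\le H^{1-\varepsilon/2+o(1)}\le H$. Moreover, $ab\le\exp(O(\ln\nu\ln\ln\nu))=k^{o(1)}$, so $K\le k^{1-\varepsilon/2+o(1)}\le k$.

In either case, raise the number of commodities to exactly $k$ by adding copies of an existing commodity that no client demands. This changes neither the optimum nor the validity of (2.1).

By Lemmas 4.3 and 4.4, except with probability $o(1)$, the satisfiable and unsatisfiable cases are separated by a factor of
$$\frac{q-1}{1+1/q}>q-2>(1-\varepsilon)\ln H.$$
The supposed algorithm therefore decides satisfiability with bounded error in time $2^{\mathrm{polylog}\,\nu}$. ∎

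When $q$ is a constant, so is $L$, and the construction of section 4.3 takes polynomial time. Lemma 4.3 then gives a conclusion under a weaker assumption.

**COROLLARY 4.6.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, MCFL with metric incremental costs has no polynomial-time constant-factor approximation, even if all fixed costs equal one and both metrics are lines.*

Each instance in Corollary 4.6 is a separable instance from which some site–technology pairs have been removed. Thus Theorem 3.3 depends on the availability of all pairs.

## 5. Conclusion.

Two metric facility location problems that must share their facilities are harder than either one, but exponentially easier than set cover. Under the assumption of Theorem 4.5, the threshold is $(1+o(1))\ln\ln k$, and it rises to $(1+o(1))\ln k$ as the triangle inequality for incremental costs is relaxed. A constant ratio returns when sites and technologies can be chosen and priced separately.

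Several questions remain. Our tight lower bound uses a randomized quasi-polynomial reduction, and we do not know whether it follows from $\mathrm P\ne\mathrm{NP}$. We have not determined the lower-order terms of the threshold or tried to optimize the constant 25. It would be interesting to know whether separable MCFL is any harder to approximate than UFL, and which other fixed-cost functions on $U\times T$ permit a constant ratio.
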